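# Short proofs for the power of maximum a posteriori tests in statistical inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the maximum a posteriori (MAP) test of Kretschmann and Werner for the sign of a feature $\langle\varphi,u^\dagger\rangle$. We derive the form of the test and its two main properties, a power bound under spectral source conditions and an oracle identity, from one linear equation for the probe element. The power bound reduces to the inequality $s^a\le 1+s^p$ for $0\le a\le p$. Both properties need a correction, as we show by counterexamples. The power bound holds with its original constants whenever it asserts a power of at least the nominal level, and it can fail otherwise. The oracle identity holds for every bounded forward operator if all Gaussian priors are admitted. For the diagonal priors of the original statement, we give a necessary and sufficient condition.

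## 1 Introduction

### 1.1 Linear-Gaussian model

Let $T:\mathcal X\to\mathcal Y$ be a bounded linear map between real separable Hilbert spaces, and let $\sigma>0$. An unknown $u^\dagger\in\mathcal X$ is observed through
$$Y(g)=\langle Tu^\dagger,g\rangle+\sigma Z(g),\qquad g\in\mathcal Y,\tag{1.1}$$
where $Z$ is a centered Gaussian process with $\mathbb E[Z(g)Z(g')]=\langle g,g'\rangle$. We write $\mathbb P_{u^\dagger}$ for the law of $Y$, $Q$ for the standard normal distribution function, and $|T|=(T^*T)^{1/2}$.

### 1.2 Inference on features

Fix $\varphi\in\mathcal X\setminus\{0\}$ and put $\delta:=\langle\varphi,u^\dagger\rangle$. The task is to decide between
$$H:\ \delta\le0\qquad\text{and}\qquad K:\ \delta>0$$
at a level $\alpha\in(0,1)$. For global signal detection in (1.1) see [5], and for tests of local features by unbiased statistics see [10]. Kretschmann, Wachsmuth and Werner [7] allowed biased statistics $Y(\Phi)$. They expressed the power of the resulting *regularized tests* through a functional $J(\Phi)$, recalled in (2.3), whose minimizers give the most powerful tests of this kind.

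### 1.3 Bayesian approach

Let $\mathcal C$ be the set of self-adjoint, positive definite, trace class operators on $\mathcal X$. Replace $u^\dagger$ in (1.1) by $U\sim\mathcal N(m_0,C_0)$, independent of $Z$, with $C_0\in\mathcal C$. The posterior in this model is described in [9], and its one-dimensional marginals are analyzed in [6].

The MAP test $\Psi_{\rm MAP}$ rejects when the posterior probability of $\langle\varphi,U\rangle>0$ exceeds $\frac12$. Kretschmann and Werner [8] identify it as a regularized test with a probe element $\Phi_{\rm MAP}(C_0)$, and they state two main results on its power.

* **The power bound** [8, Theorem 3.3]. If $u^\dagger=|T|^\nu w$ with $\|w\|\le\rho$, and $C_0=\gamma^2(T^*T)^\mu$ with $\mu>\frac\nu2-1$, then under $K$ the calibrated test satisfies
$$\mathbb P_{u^\dagger}[\Psi_{\rm MAP}=1]\ge Q\left(Q^{-1}(\alpha)+\frac{\delta/\|\varphi\|-2\rho(\sigma/\gamma)^{\nu/(\mu+1)}}{\gamma^{1/(\mu+1)}\sigma^{\mu/(\mu+1)}}\right).\tag{1.2}$$
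* **The oracle identity** [8, last theorem of Section 2.2]. Let $T$ be compact with singular system $(\tau_k,e_k,f_k)$, and let $F$ consist of those $C_0\in\mathcal C$ that have every $e_k$ as an eigenvector. If the minimizer $\Phi^\dagger$ of $J$ satisfies
$$\langle T^*\Phi^\dagger,e_k\rangle=0\ \Longrightarrow\ \langle\varphi,e_k\rangle=0\qquad\text{for all }k,\tag{1.3}$$
then
$$\inf_{C_0\in F}J(\Phi_{\rm MAP}(C_0))=\min J<0.\tag{1.4}$$

The standing hypotheses are listed in Assumptions 1 and 2 below. We know of no arguments for these statements other than those in [8].

### 1.4 Contribution and structure of the paper

Neither statement can be proved exactly as printed. Inequality (1.2) can fail when its numerator is negative (Theorem 3.3), and (1.3) does not imply (1.4) (Example 3.5). We prove the following.

1. The bound (1.2) holds whenever its numerator is nonnegative, that is, whenever its right-hand side is at least $\alpha$. The endpoint $\mu=\frac\nu2-1$ is included (Theorem 3.1). The consistency and separation rate results of [8] follow unchanged.
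2. The identity (1.4) holds with $\mathcal C$ in place of $F$, without compactness and without (1.3) (Theorem 2.3). For $F$ itself we determine exactly when it holds (Theorem 2.4).

The simplification comes from using the equation that defines $\Phi_{\rm MAP}$ instead of its explicit solution. The form of the test then follows from one covariance computation, without the infinite-dimensional posterior formula. The two norms behind (1.2), which [8] estimates by two separate maximizations in an appendix, become two cases of one elementary inequality. The oracle identity over $\mathcal C$ needs no singular value expansion.

Section 2 treats the test and the oracle identity, Section 3 treats source conditions, and Section 4 concludes. The complete proof of the power bound consists of Theorem 2.1, formulas (2.4) and (2.5), and Theorem 3.1. No result of [7] or [8] is assumed.

## 2 Maximum a posteriori tests

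The *residual* of $\Phi\in\mathcal Y$ is $r:=\varphi-T^*\Phi$. We define $\Phi_{\rm MAP}=\Phi_{\rm MAP}(C_0)$ as the solution of the *normal equation*
$$\sigma^2\Phi=TC_0r.\tag{2.1}$$
This equation reads $(TC_0T^*+\sigma^2\mathrm{Id})\Phi=TC_0\varphi$. It therefore has a unique solution for every bounded positive semidefinite $C_0$, and the solution is continuous in $C_0$ with respect to the operator norm.

The residual of $\Phi_{\rm MAP}$ is nonzero, since $r=0$ would give $\Phi=0$ and then $\varphi=0$. The identity $(AA^*+\sigma^2\mathrm{Id})^{-1}A=A(A^*A+\sigma^2\mathrm{Id})^{-1}$ with $A=TC_0^{1/2}$ shows that $\Phi_{\rm MAP}$ is the probe element of [8].

The classical orthogonality principle for Gaussian variables now gives the test.

**Theorem 2.1.** *The MAP test rejects if and only if $Y(\Phi_{\rm MAP})>\langle m_0,T^*\Phi_{\rm MAP}-\varphi\rangle$.*

*Proof.* Let $\Phi=\Phi_{\rm MAP}$ and
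$$E:=\langle\varphi,U\rangle-Y(\Phi)=\langle r,U\rangle-\sigma Z(\Phi).$$
By (2.1), $\operatorname{Cov}(E,Y(g))=\langle TC_0r-\sigma^2\Phi,g\rangle=0$ for all $g$. These variables are jointly Gaussian, so $E$ is independent of $Y$. Given $Y$, the variable $\langle\varphi,U\rangle=Y(\Phi)+E$ is thus normal with mean $Y(\Phi)+\langle r,m_0\rangle$. A normal variable is positive with probability greater than $\frac12$ exactly when its mean is positive. ∎

The laws $\mathbb P_u$ are mutually equivalent by the Cameron–Martin theorem, so the choice of a version of the posterior does not affect any probability below.

### 2.1 Calibration as a regularized test

We use the a priori information of [7, 8].

**Assumption 1.** There are Banach spaces $\mathcal V,\mathcal V'$ with the following properties.

1. $\langle x,v\rangle\le\|x\|_{\mathcal V'}\|v\|_{\mathcal V}$ for $x\in\mathcal V'\cap\mathcal X$ and $v\in\mathcal V\cap\mathcal X$.
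2. $u^\dagger$ lies in the closed unit ball of $\mathcal V$.
3. $T^*$ maps $\mathcal Y$ boundedly into $\mathcal V'$.
4. $\varphi$ lies in the $\mathcal V'$-closure of $\operatorname{ran}T^*$.

The regularized test $\Psi_\Phi$ of [7] with probe element $\Phi\ne0$ rejects when
$$Y(\Phi)>c(\Phi):=\sigma\|\Phi\|Q^{-1}(1-\alpha)+\|r\|_{\mathcal V'}.\tag{2.2}$$
As in [8], we call $m_0$ *calibrated* if $\langle m_0,T^*\Phi_{\rm MAP}-\varphi\rangle=c(\Phi_{\rm MAP})$. Such an $m_0$ exists because the residual is nonzero, and Theorem 2.1 then gives $\Psi_{\rm MAP}=\Psi_{\Phi_{\rm MAP}}$. Put
$$N(\Phi):=\|r\|_{\mathcal V'}-\langle\Phi,Tu^\dagger\rangle,\qquad J(\Phi):=\frac{N(\Phi)}{\|\Phi\|},\qquad J(0):=\infty.\tag{2.3}$$
Since $Y(\Phi)\sim\mathcal N(\langle Tu^\dagger,\Phi\rangle,\sigma^2\|\Phi\|^2)$ under $\mathbb P_{u^\dagger}$, we have
$$\mathbb P_{u^\dagger}[\Psi_\Phi=1]=Q\left(Q^{-1}(\alpha)-\frac{J(\Phi)}\sigma\right).\tag{2.4}$$
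Moreover, $|\langle r,u^\dagger\rangle|\le\|r\|_{\mathcal V'}$ gives
$$0\ \le\ N(\Phi)+\delta=\|r\|_{\mathcal V'}+\langle r,u^\dagger\rangle\ \le\ 2\|r\|_{\mathcal V'}.\tag{2.5}$$
Under $H$ we get $N\ge0$, so the level is at most $\alpha$.

### 2.2 Oracle choice of the prior covariance

In this subsection Assumption 1 holds and $\delta>0$. The function $N$ is convex and continuous, and $N(0)\ge\delta>0$. Hence $J:\mathcal Y\to(-\infty,\infty]$ is continuous. By (2.5) and Assumption 1.4, $\inf J<0$.

Minimizers exist by the direct method. The case $M=\mathcal Y$ of the next lemma is [7, Theorem 3.2].

**Lemma 2.2.** *If $M\subseteq\mathcal Y$ is closed and convex and $j:=\inf_MJ<0$, then this infimum is attained.*

*Proof.* We have $J>0$ near $0$, and $J(\Phi)\ge-\delta/\|\Phi\|$ by (2.5). So $j$ is finite and a minimizing sequence is bounded. Along this sequence, the convex continuous function $N-j\|\cdot\|$ tends to $0$. A weak cluster point $\Phi\in M$ therefore satisfies $N(\Phi)\le j\|\Phi\|$, and $\Phi\neq0$ because $N(0)>0$. ∎

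**Theorem 2.3.** *Every minimizer $\Phi^\dagger$ of $J$ is a limit of elements $\Phi_{\rm MAP}(C_0)$ with $C_0\in\mathcal C$. In particular,*
$$\inf_{C_0\in\mathcal C}J(\Phi_{\rm MAP}(C_0))=\min J<0.$$

*Proof.* We first show that $Tv$ is a MAP probe element whenever
$$\|Tv\|^2<\langle\varphi,v\rangle.\tag{2.6}$$
For the residual $r$ of $Tv$, this condition says $\langle v,r\rangle>0$. Let $P$ be the orthogonal projection onto $r^\perp$, take any $D\in\mathcal C$, and set
$$C_0:=\sigma^2\frac{\langle\cdot,v\rangle}{\langle v,r\rangle}\,v+PDP.$$
Both terms are positive semidefinite and trace class. If $\langle C_0x,x\rangle=0$, then $x$ is a multiple of $r$ orthogonal to $v$, so $x=0$. Thus $C_0\in\mathcal C$. Since $C_0r=\sigma^2v$, the element $Tv$ solves (2.1).

Next, we claim that $(\Phi^\dagger,\|\Phi^\dagger\|^2)$ lies in the closure of the convex cone
$$\mathcal K:=\{(Tv,s):v\in\mathcal X,\ s\le\langle\varphi,v\rangle\}\subseteq\mathcal Y\times\mathbb R.$$
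Otherwise there is a separating functional $(g,\lambda)$ that is nonpositive on $\mathcal K$ and satisfies $\langle g+\lambda\Phi^\dagger,\Phi^\dagger\rangle>0$. Nonpositivity on $\mathcal K$ means $\lambda\ge0$ and $T^*g=-\lambda\varphi$. For small $\varepsilon>0$, the element
$$\Phi_\varepsilon:=\Phi^\dagger-\varepsilon(g+\lambda\Phi^\dagger)$$
satisfies $0<\|\Phi_\varepsilon\|<\|\Phi^\dagger\|$, and its residual is $1-\varepsilon\lambda$ times that of $\Phi^\dagger$. By (2.5), $N(\Phi_\varepsilon)\le N(\Phi^\dagger)<0$. Hence $J(\Phi_\varepsilon)<J(\Phi^\dagger)$, a contradiction.

There are thus $v_n$ with $Tv_n\to\Phi^\dagger$ and $\liminf\langle\varphi,v_n\rangle\ge\|\Phi^\dagger\|^2$. For fixed $\theta\in(0,1)$, the vectors $\theta v_n$ satisfy (2.6) for large $n$. So $\theta\Phi^\dagger$ is a limit of MAP probe elements, and we let $\theta\to1$. ∎

Condition (2.6) is an analogue of the ellipsoid of posterior means that Chamberlain and Leamer [1] found in finite-dimensional regression. Solving $C_0r=\sigma^2v$ under the condition $\langle v,r\rangle>0$ is the secant problem of quasi-Newton methods [2]. Convex duality is a standard tool for linear functionals in white noise, see [3].

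For diagonal priors we use truncation, as in [8], but keep track of which coefficients can occur. Let $T$ be compact, write $\varphi_k=\langle\varphi,e_k\rangle$, and define the closed convex set
$$B:=\bigl\{\Phi\in\overline{\operatorname{ran}T}:\ \text{for each $k$, }\ \langle T^*\Phi,e_k\rangle=t_k\varphi_k\text{ with some }t_k\in[0,1]\bigr\}.$$

**Theorem 2.4.** *The closure of $\Phi_{\rm MAP}(F)$ is $B$. Consequently, (1.4) holds if and only if $B$ contains a minimizer of $J$.*

*Proof.* Let $C_0$ be positive semidefinite with $C_0e_k=\rho_ke_k$. The solution $\Phi$ of (2.1) lies in $\operatorname{ran}T$, and taking the inner product of (2.1) with $f_k$ gives
$$\langle T^*\Phi,e_k\rangle=t_k\varphi_k,\qquad t_k=\frac{\tau_k^2\rho_k}{\sigma^2+\tau_k^2\rho_k}.\tag{2.7}$$
Hence $\Phi_{\rm MAP}(F)\subseteq B$.

Truncating the expansion in $(f_k)$ and multiplying by $\theta<1$ shows that the elements with a finitely supported sequence $(t_k)\subset[0,1)$ are dense in $B$. By (2.7), each of them equals $\Phi_{\rm MAP}(C)$ for a diagonal semidefinite $C$ of finite rank. For any $D\in F$ we have $C+\varepsilon D\in F$ and $\Phi_{\rm MAP}(C+\varepsilon D)\to\Phi_{\rm MAP}(C)$ as $\varepsilon\downarrow0$. This proves the first assertion.

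The infimum in (1.4) is therefore $\inf_BJ$, and Lemma 2.2 with $M=B$ gives the second assertion. ∎

**Remark 2.5.** The argument in [8] uses the variances
$$\rho_k=\frac{\sigma^2\langle T^*\Phi^\dagger,e_k\rangle}{\tau_k^2\langle\varphi-T^*\Phi^\dagger,e_k\rangle}\tag{2.8}$$
whenever numerator and denominator are nonzero. These numbers are all positive only if $\langle T^*\Phi^\dagger,e_k\rangle$ lies between $0$ and $\varphi_k$ for every $k$. Condition (1.3) does not ensure this.

## 3 Power of the MAP test under a spectral source condition

We now adopt the setting of [8, Section 3].

**Assumption 2.**

1. $T$ is injective and Hilbert–Schmidt.
2. $u^\dagger=|T|^\nu w$ with $\|w\|\le\rho$, where $\nu,\rho>0$.
3. $C_0=\gamma^2(T^*T)^\mu$ with $\gamma>0$ and $\mu\ge1$.
4. $m_0$ is calibrated.

Here $\mathcal V=\operatorname{ran}|T|^\nu$ with norm $\rho^{-1}\||T|^{-\nu}\cdot\|$, and $\mathcal V'$ is the completion of $\mathcal X$ under $\|x\|_{\mathcal V'}=\rho\||T|^\nu x\|$. Items 1 and 2 imply Assumption 1, by the Cauchy–Schwarz inequality and the density of $\operatorname{ran}T^*$.

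### 3.1 A priori choice of the prior covariance

We abbreviate
$$p:=2\mu+2,\qquad h:=(\sigma/\gamma)^{1/(\mu+1)},\qquad\xi:=\delta/\|\varphi\|.$$
In this notation, (1.2) reads
$$\mathbb P_{u^\dagger}[\Psi_{\rm MAP}=1]\ge Q\left(Q^{-1}(\alpha)+\frac h\sigma\,(\xi-2\rho h^\nu)\right).\tag{3.1}$$

**Theorem 3.1.** *Let Assumption 2 hold with $\mu\ge\frac\nu2-1$. Then (3.1) holds whenever $\xi\ge2\rho h^\nu$.*

*Proof.* Put $S:=|T|/h$ and $\Phi:=\Phi_{\rm MAP}$. Equation (2.1) becomes $\Phi=h^{-2}TS^{p-2}r$, which is nonzero because $T$ is injective and $r\ne0$. Applying $T^*$ gives $\varphi-r=S^pr$. Hence
$$\varphi=(\mathrm{Id}+S^p)r,\qquad\|\Phi\|=h^{-1}\|S^{p-1}r\|,\qquad\|r\|_{\mathcal V'}=\rho h^\nu\|S^\nu r\|.\tag{3.2}$$
For $0\le a\le p$ and $s\ge0$ we have $s^a\le1+s^p$, so $\|S^ar\|\le\|\varphi\|$ by the spectral theorem. We use (2.5), then $a=\nu$, and finally $a=p-1$:
$$-J(\Phi)\ \ge\ \frac{\delta-2\|r\|_{\mathcal V'}}{\|\Phi\|}\ \ge\ \frac{\|\varphi\|}{\|\Phi\|}(\xi-2\rho h^\nu)\ \ge\ h(\xi-2\rho h^\nu).\tag{3.3}$$
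The claim follows from (2.4). ∎

The parameter choices of [8] are now obtained by substitution.

**Corollary 3.2.** *Let Assumption 2 hold with $\mu\ge\frac\nu2-1$.*

1. *If $\delta>0$ is fixed and $\gamma=\gamma_0\sigma^\omega$ with $\gamma_0>0$ and $-\mu<\omega<1$, the power tends to $1$ as $\sigma\to0$.*
2. *If $\gamma=\sigma^{(\nu-\mu)/(\nu+1)}$, the power tends to $1$ along every family $u^\dagger_\sigma$ that satisfies Assumption 2.2 and $\langle\varphi,u_\sigma^\dagger\rangle\,\sigma^{-\nu/(\nu+1)}\to\infty$ as $\sigma\to0$.*
3. *If $\gamma=\sigma\bigl(\frac{\xi_0}{2\rho(\nu+1)}\bigr)^{-(\mu+1)/\nu}$ with $\xi_0>0$, then for $\xi\ge\frac{\xi_0}{\nu+1}$ the power is at least*
$$Q\left(Q^{-1}(\alpha)+\frac1\sigma\Bigl(\xi-\frac{\xi_0}{\nu+1}\Bigr)\Bigl(\frac{\xi_0}{2\rho(\nu+1)}\Bigr)^{1/\nu}\right).$$

*Proof.* In case 1, $h\to0$ and $h/\sigma\to\infty$. In case 2, $h^{\nu+1}=\sigma$, so $\frac h\sigma(\xi-2\rho h^\nu)=\xi\sigma^{-\nu/(\nu+1)}-2\rho\to\infty$. In both cases Theorem 3.1 applies for small $\sigma$. In case 3, it applies with $2\rho h^\nu=\xi_0/(\nu+1)$. ∎

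### 3.2 Necessity of the sign condition

The first two inequalities in (3.3) hold for every $\xi$. The last one enlarges a denominator, so it needs a nonnegative numerator. The corresponding step in [8] is taken without this restriction, which turns out to be permissible for only one relation between the exponents.

**Theorem 3.3.** *If $\nu=2\mu+1$, then Assumption 2 implies (3.1) for all $\xi>0$. If $\nu\ne2\mu+1$, then for every injective Hilbert–Schmidt operator $T$ and all $\rho,\sigma,\alpha$ there are $\gamma$, $\varphi$ and $u^\dagger$ with $\delta>0$ for which Assumption 2 holds and (3.1) fails.*

*Proof.* If $\nu=p-1$, then (3.2) gives $\|r\|_{\mathcal V'}=\rho h^{\nu+1}\|\Phi\|$. With $\|\Phi\|\le\|\varphi\|/h$ we obtain
$$-J(\Phi)\ge\delta/\|\Phi\|-2\rho h^{\nu+1}\ge h(\xi-2\rho h^\nu).$$

Otherwise, let $\varphi$ be a unit eigenvector of $|T|$ with eigenvalue $\tau$. Let $u^\dagger=\xi\varphi$ with $0<\xi\le\rho\tau^\nu$, and put $t=\tau/h$. By (3.2), $r=\varphi/(1+t^p)$ and
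$$-J(\Phi)=h\bigl(t\xi-\rho h^\nu t^{\nu+1-p}\bigr).$$
Choose $\gamma$ so that $t^{\nu+1-p}=3$. For small $\xi$ we get $-J(\Phi)<h(\xi-2\rho h^\nu)$, and (3.1) fails by (2.4). ∎

### 3.3 Limits of diagonal priors

Under a source condition, the criterion of Theorem 2.4 becomes explicit: diagonal priors attain the oracle value only if the unregularized test is already optimal.

**Theorem 3.4.** *Let Assumptions 2.1 and 2.2 hold, and let $\delta>0$. Then (1.4) holds if and only if some minimizer $\Phi^\dagger$ of $J$ satisfies $T^*\Phi^\dagger=\varphi$. In particular, (1.4) fails whenever $\varphi\notin\operatorname{ran}T^*$.*

*Proof.* Every minimizer lies in $\overline{\operatorname{ran}T}$ by Theorem 2.3 and (2.1). A minimizer with $T^*\Phi^\dagger=\varphi$ thus belongs to $B$, and Theorem 2.4 gives (1.4).

Conversely, let $\Phi^\dagger\in B$ be a minimizer, with coefficients $t_k\in[0,1]$. For $s>0$,
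$$J(\Phi^\dagger/s)=\frac{\|s\varphi-T^*\Phi^\dagger\|_{\mathcal V'}-\langle\Phi^\dagger,Tu^\dagger\rangle}{\|\Phi^\dagger\|}.$$
Hence $s=1$ minimizes the quadratic polynomial $\sum_k\tau_k^{2\nu}(s-t_k)^2\varphi_k^2$, which gives $\sum_k\tau_k^{2\nu}(1-t_k)\varphi_k^2=0$. All terms are nonnegative, so $t_k\varphi_k=\varphi_k$ for every $k$. Since $(e_k)$ is a basis of $\mathcal X$, we conclude that $T^*\Phi^\dagger=\varphi$. ∎

**Example 3.5.** Let $\mathcal X=\mathcal Y=\ell^2$, $Te_k=e_k/k$, $\nu=1$, $\rho=5$, and
$$u^\dagger=4e_1,\qquad\varphi=2e_1+3e_2.$$
Assumptions 2.1 and 2.2 hold, and $\delta=8$. The vector $u_0=3e_1-2e_2$ satisfies $\|u_0\|_{\mathcal V}=1$ and $\langle\varphi,u_0\rangle=0$. Therefore $\|r\|_{\mathcal V'}\ge-\langle r,u_0\rangle=\langle\Phi,Tu_0\rangle$ for every $\Phi$, and
$$N(\Phi)\ge\langle\Phi,T(u_0-u^\dagger)\rangle=-\langle\Phi,e_1+e_2\rangle\ge-\sqrt2\,\|\Phi\|.$$
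Equality holds for $\Phi=\frac{50}{19}(e_1+e_2)$. Indeed, there $r=\frac1{19}(-12e_1+32e_2)$ and $N(\Phi)=\frac{100}{19}-\frac{200}{19}$.

So $\min J=-\sqrt2$, and every minimizer $\Phi^\dagger$ is a positive multiple of $e_1+e_2$. Then $T^*\Phi^\dagger$ is a positive multiple of $2e_1+e_2$. Condition (1.3) holds, but $T^*\Phi^\dagger\neq\varphi$, so (1.4) fails by Theorem 3.4. For the minimizer above, (2.8) prescribes the negative variance $\rho_1=-25\sigma^2/6$.

## 4 Conclusion and outlook

The normal equation $\sigma^2\Phi=TC_0r$ underlies all three parts of the analysis. It makes the estimation error independent of the data, which identifies the MAP test. For the prior of Assumption 2 it becomes $\varphi=(\mathrm{Id}+S^p)r$, which gives the power bound. Solved for $C_0$, it shows that Gaussian priors come arbitrarily close to the best regularized test.

The proof of Theorem 3.4 exploits that the test (2.2) changes when $\Phi$ is rescaled. It would be useful to know how much of the loss incurred by diagonal priors can be recovered by a sharper calibration of the prior mean.
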